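# A sign argument for Monte-Carlo filtering with discrete-time observations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**1)** Let $X$ be the $\mathbb R^d$-valued diffusion

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad \mathcal L(X_0)=\mu, \tag{1.1}$$

observed through $\mathbb R^q$-valued variables $Y_1,\dots,Y_N$. Fix the observed values $y_1,\dots,y_N$, put $y_0=0$, and let $\pi_k$ be the law of $X_k$ given the first $k$ observations.

Del Moral, Jacod and Protter [6] approximate $\pi_k$ by weighted particles moved with the Euler scheme. They bound the error in terms of the number $r$ of simulated variables of fixed dimension. This note gives a simpler proof of their Theorems 3.1, 4.1 and 5.1, for the same algorithms and under the same hypotheses, with constants that grow more slowly.

**2)** There are three observation models. In the last two, $Y_0=0$ and $W'$ is a Wiener process independent of $(X_0,W)$.

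**Case A)** $Y_k=h(X_k,\varepsilon_k)$, with $\varepsilon_k$ i.i.d. and independent of $X$.

**Case B)** $dY_t=h(X_t)\,dt+\sigma\,dW'_t$.

**Case C)** $dY_t=a'(X_t,Y_t)\,dt+b'(X_t,Y_t)\,dW'_t$.

The hypotheses carry the labels used in [6].

**(E1)** $a,b$ are twice differentiable, their derivatives of orders $0,1,2$ are bounded, and $bb^*$ is uniformly elliptic. (Order $0$ cannot be omitted; see 7-1.)

**(E2)** $a,b$ are bounded and Lipschitz.

**(E3)** $a',b'$ satisfy the conditions imposed on $a,b$ in (E1).

**(A1)** $h(x,\varepsilon_1)$ has a density $g(x,\cdot)$, with $g$ bounded and known.

**(B1)** $h$ is bounded and Lipschitz, and $\sigma$ is invertible.

Write $\|f\|$ for the supremum norm and $\|f\|'=\|f\|+\mathrm{Lip}(f)$. Let $\varepsilon>0$ be the density of $(Y_1,\dots,Y_N)$ at the observed point. We prove that the estimate $\hat\Pi^r_N$, built from at most $r\ge 2N$ variables, satisfies

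$$E|\hat\Pi^r_Nf-\pi_Nf|\le\frac{B_N\|f\|_*}{r^{1/\alpha}},\qquad
P\big(|\hat\Pi^r_Nf-\pi_Nf|\ge\delta\big)\le 4N\exp\Big(-\frac{r^{2/\alpha}\delta^2}{B_N^2\|f\|_*^2}\Big). \tag{1.2}$$

Here $B_N=CN^2K^N/\varepsilon$, the constants $C,K$ do not depend on $N$, $\mu$ or the observations, and:

- **Case A**, under (E1) and (A1): $\alpha=3$ and $\|f\|_*=\|f\|$.
- **Case B**, under (E2) and (B1): $\alpha=4$ and $\|f\|_*=\|f\|'$.
- **Case C**, under (E1) and (E3): $\alpha=3+q$ and $\|f\|_*=\|f\|$.

**3)** The problem has two difficulties. The first is that every step divides by a random total weight, which may vanish. In [6] this is handled by an intermediate Euler filter, lower bounds on its denominators, and a joint induction on four inequalities, which is repeated for the growing weights of Case C.

The shortest later proofs known to me also estimate a quotient. Some do so at each step of an induction, as in [3] for moments and [7, 8] for exponential bounds. Others use martingale or telescoping decompositions and treat extinction separately [4, Chapter 7]; see [5] for a recent account of the telescoping method.

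Our proof uses only the fact that *normalizing a measure does not change the sign of an integral*. The error probability is then a union bound over one-step events. No quotient is estimated, and there is no extinction estimate, martingale, intermediate filter or recursion for constants. One argument covers all three cases.

Turning an inequality for a ratio into a linear one is Fieller's classical device [9], and transporting test functions backward in time is standard [4]. I have not seen them combined as in Proposition 2.2.

The second difficulty is the error of order $1/m$ for the density of the Euler scheme with $m$ steps. In [6] it is taken from Bally and Talay [1], who use Malliavin calculus and smooth coefficients, with the remark that two derivatives suffice. Konakov and Mammen [11] use parametrix expansions for smooth coefficients. Gobet and Labart [10] use Malliavin calculus and three derivatives. Slower rates for Hölder coefficients are in [12].

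We prove the estimate directly under (E1), with no regularity theory for the iterated scheme. The telescoping along the exact semigroup goes back to Talay and Tubaro [16]. Summation by Gaussian convolution, and the comparison of the squared generator with its frozen version, appear in [11]. Beyond elementary stochastic calculus, we quote only Bernstein's inequality and textbook estimates for parabolic equations.

**4)** Section 2 contains the whole particle argument, and Sections 3, 4 and 5 check its hypotheses in the three cases. A reader who grants the Euler estimates quoted in [6] may stop there. Section 6 proves the density estimate, and Section 7 contains two comments.

## 2 Preliminaries

The letter $C$ denotes a constant whose value may vary. It depends only on the dimensions, the functions defining the model and, in Case C, the kernel $\varphi$ chosen in Section 5.

**2-1) The Euler scheme.** The scheme with $m$ steps started at $x$ is

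$$\bar X_0=x,\qquad \bar X_{i+1}=\bar X_i+\tfrac1m\,a(\bar X_i)+b(\bar X_i)\big(W_{(i+1)/m}-W_{i/m}\big).$$

Let $X^x$ solve (1.1) from $x$, and let $(Q_t)$ be its semigroup. Under (E2), for $t\le1$,

$$E|X^x_t-X^{x'}_t|\le C|x-x'|,\qquad E|X^x_t-\bar X_{\lceil mt\rceil}|\le C/\sqrt m. \tag{2.1}$$

Both follow from the Itô isometry and Gronwall's lemma. For the second, $e(t)=E|X^x_t-\bar X_{\lfloor mt\rfloor}|^2$ satisfies $e(t)\le C/m+C\int_0^te(s)\,ds$, and $E|\bar X_{i+1}-\bar X_i|^2\le C/m$.

The next result is proved in Section 6.

**Proposition 2.1** *Under (E1), $X^x_1$ and $\bar X_m$ have continuous densities $p(x,\cdot)$ and $p^{(m)}(x,\cdot)$, and*

$$p(x,y)+|\nabla_yp(x,y)|\le Ce^{-|x-y|},\qquad |p^{(m)}(x,y)-p(x,y)|\le\frac Cm\,e^{-|x-y|}. \tag{2.2}$$

**2-2) The filter and the particles.** In each case Bayes' formula reads

$$\pi_kf=\frac{\mu H_1\cdots H_kf}{Z_k},\qquad Z_k=\mu H_1\cdots H_k1,\qquad Z_0=1,\quad Z_N=\varepsilon,$$

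for nonnegative kernels $H_k$ given in Sections 3–5. Those sections also specify a *move* at step $k$. From a starting point $x$, it produces an endpoint $\bar X_m$ and a weight $w\ge0$. Put

$$\hat H_kf(x)=E_x\big(wf(\bar X_m)\big).$$

The algorithms of [6], with $n$ particles, start from $\Psi_0=\mu$. At step $k$, draw $n$ independent points from $\Psi_{k-1}$ and move them independently. With the resulting endpoints $\xi^i$ and weights $w^i$, set

$$W_kf=\frac1n\sum_{i=1}^nw^if(\xi^i),\qquad \Psi_kf=\frac{W_kf}{W_k1}.$$

If $W_k1=0$, let $\Psi_k$ be the Dirac mass at $0$.

**2-3) The error bound.** Let $\|\cdot\|_*$ be either $\|\cdot\|$ or $\|\cdot\|'$.

**Proposition 2.2** *Suppose that $\lambda\ge1$ and that, for all $k\le N$ and all $f$,*

$$\|H_kf\|_*\le K\|f\|_*,\qquad \|\hat H_kf-H_kf\|\le\frac{C_0}{\lambda}\|f\|_*,\qquad w\le\frac{C_0\,n}{\lambda^2}. \tag{2.3}$$

*Then for $1\le k\le N$ and $\delta>0$,*

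$$\begin{aligned}
P\big(|\Psi_kf-\pi_kf|\ge\delta\big)&\le4k\exp\Big(-\frac{\lambda^2\delta^2}{D_k^2\|f\|_*^2}\Big),\\
E|\Psi_kf-\pi_kf|&\le\frac{D_k\sqrt{1+\log 4k}}{\lambda}\,\|f\|_*,
\end{aligned} \tag{2.4}$$

*where $D_k=CkK^k/Z_k$ and $C$ depends only on $C_0/K$.*

**Proof.** Dividing the kernels and weights by $K$ changes neither $\pi_k$ nor $\Psi_k$. So assume $K=1$, which gives $Z_j\le1$. We may also assume $\|f\|_*=1$ and $\delta\le2$.

1) Put $\eta=\delta Z_k/k$ and define deterministic functions backward in time:

$$u_k=f-\pi_kf-\delta,\qquad u_{j-1}=H_ju_j+\eta .$$

Then $\|u_j\|_*\le4+k\eta\le6$, and

$$\Psi_0u_0=-\delta Z_k+\eta\,(Z_0+\dots+Z_{k-1})\le0 .$$

Suppose that $W_ju_j<\Psi_{j-1}u_{j-1}$ for every $j\le k$. If $\Psi_{j-1}u_{j-1}\le0$, then $W_ju_j<0$, which forces both $W_j1>0$ and $\Psi_ju_j<0$. Hence $\Psi_ku_k<0$, that is, $\Psi_kf-\pi_kf<\delta$. Therefore

$$P(\Psi_kf-\pi_kf\ge\delta)\le\sum_{j=1}^kP\big(W_ju_j-\Psi_{j-1}H_ju_j\ge\eta\big). \tag{2.5}$$

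2) Bernstein's inequality [2, §2.7] states that if $|\zeta|\le M$ and $E\zeta^2\le M$, then the average of $n$ independent copies of $\zeta$ exceeds $E\zeta$ by $s$ or more with probability at most $\exp\big(-ns^2/(2M(1+s/3))\big)$.

Given the first $j-1$ steps, $W_ju_j$ is such an average, with $\zeta=wu_j(\bar X_m)$. We can take $M=Cn/\lambda^2$, because $w\le Cn/\lambda^2$ and the conditional mean of $w$ is $\Psi_{j-1}\hat H_j1\le C$. The conditional mean of $\zeta$ is $\Psi_{j-1}\hat H_ju_j$, which is within $6C_0/\lambda$ of $\Psi_{j-1}H_ju_j$.

If $\lambda\eta\ge12C_0$, take $s=\eta/2\le 1$. Each term of (2.5) is then at most $2\exp(-\lambda^2\eta^2/C^2)$. If $\lambda\eta<12C_0$, the same bound holds because it exceeds $1$ for large $C$. Applying this to $f$ and $-f$ gives the first line of (2.4).

The second line follows, since $P(U^2\ge t)\le\min(1,4ke^{-t})$ implies $EU^2\le1+\log4k$. $\square$

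**Remark.** Let $\rho=2K^N/\varepsilon$. Since $\varepsilon\le K^{N-k}Z_k\le K^N$, we have $\rho\ge2$ and $D_k\le Ck\rho$. Thus

$$D_k\sqrt{1+\log4k}\le C\sum_{j=1}^k(4\rho)^j,\qquad 4k\le3^{k+1},\qquad D_k\le C(8\rho)^k .$$

The right sides are the constants $F_k,\bar F_k,\hat F_k$ of [6, (3.4)], for the mean error, the prefactor and the exponent respectively. In Case B, our $K,\rho$ are the $K',\rho'$ of [6]. So (2.4) contains the bounds of [6].

**2-4) The cost.** The algorithm simulates $n(1+m)N$ variables. Let $\hat\Pi_N^r$ be $\Psi_N$ for the largest $n$ such that this number is at most $r$. In each case $\lambda=\lambda_n$ will satisfy

$$n(1+m)\le3\lambda_n^\alpha,\qquad \lambda_{n+1}\le\sqrt2\,\lambda_n. \tag{2.6}$$

Maximality of $n$ gives $r<3N(\sqrt2\,\lambda_n)^\alpha$, so (2.4) implies (1.2).

## 3 Case A

Here $H_kf=Q_1\big(f\,g(\cdot,y_k)\big)$. A move runs the Euler scheme with $m=\lceil\sqrt n\,\rceil$ steps and has weight $w=g(\bar X_m,y_k)$.

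**Theorem 3.1** *Under (E1) and (A1), the bounds (2.4) hold for all $n$ and all bounded Borel $f$, with $\lambda=\sqrt n$ and $\|f\|_*=\|f\|$.*

**Proof.** The first and third conditions of (2.3) are clear, with $K=\|g\|$. Integrating (2.2) gives $\|\hat H_kf-H_kf\|\le C\|g\|\,\|f\|/m$, which is the second. $\square$

Condition (2.6) holds with $\alpha=3$.

## 4 Case B

Let $\varphi$ be the density of $\mathcal N(0,\sigma\sigma^*)$. For a path $\omega$ on $[0,1]$, put

$$G(\omega)=f(\omega_1)\,\varphi\Big(y_k-y_{k-1}-\int_0^1h(\omega_s)\,ds\Big).$$

Then $H_kf(x)=E\,G(X^x)$. A move runs the Euler scheme with $m=n$ steps and has weight

$$w=\varphi\Big(y_k-y_{k-1}-\frac1m\sum_{i=1}^mh(\bar X_i)\Big).$$

**Theorem 4.1** *Under (E2) and (B1), the bounds (2.4) hold for all $n$ and all bounded Lipschitz $f$, with $\lambda=\sqrt n$ and $\|f\|_*=\|f\|'$.*

**Proof.** We have $\hat H_kf(x)=E\,G(\bar\omega)$ for the path $\bar\omega_s=\bar X_{\lceil ms\rceil}$. Since $\varphi$ and $h$ are bounded and Lipschitz, $|G|\le C\|f\|$ and

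$$|G(\omega)-G(\omega')|\le C\|f\|'\Big(|\omega_1-\omega'_1|+\int_0^1|\omega_s-\omega'_s|\,ds\Big).$$

So the two inequalities (2.1) give the first two conditions of (2.3). The third holds because $w\le\|\varphi\|$. $\square$

Condition (2.6) holds with $\alpha=4$.

## 5 Case C

The pair $(X,Y)$ is a diffusion satisfying (E1) on $\mathbb R^{d+q}$. Let $p$ and $p^{(m)}$ be its densities from Proposition 2.1. Then

$$H_kf(x)=\int p(x,y_{k-1};x',y_k)f(x')\,dx'.$$

Fix a bounded probability density $\varphi$ on $\mathbb R^q$ with $\int|v|\varphi(v)\,dv<\infty$. Put $\lambda=n^{1/(2+q)}$ and $m=\lceil\lambda\rceil$. A move runs the Euler scheme of the pair from $(x,y_{k-1})$ and has weight

$$w=\lambda^q\varphi\big(\lambda(\bar Y_m-y_k)\big).$$

**Theorem 5.1** *Under (E1) and (E3), the bounds (2.4) hold for all $n$ and all bounded Borel $f$, with $\lambda=n^{1/(2+q)}$ and $\|f\|_*=\|f\|$.*

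**Proof.** The first condition of (2.3) follows from (2.2), and the third from $\lambda^q=n/\lambda^2$. For the second, write

$$\hat H_kf(x)-H_kf(x)=\iint\Big[p^{(m)}\big(x,y_{k-1};x',y_k+\tfrac v\lambda\big)-p(x,y_{k-1};x',y_k)\Big]f(x')\varphi(v)\,dx'dv.$$

By (2.2), the bracket is at most $C(1/m+|v|/\lambda)\,e^{-|x-x'|}$ in absolute value. Integrating gives the bound $C\|f\|/\lambda$. $\square$

Condition (2.6) holds with $\alpha=3+q$.

## 6 The density of the Euler scheme

We prove Proposition 2.1 by expanding the scheme around the exact semigroup. The term of order $j$ is $O(m^{-j/2})$ by Lemma 6.1. Only the first-order term needs a cancellation, which is Lemma 6.2.

**6-1) Classical estimates.** Put $A=bb^*$ and $L=a\cdot\nabla+\frac12A_{ij}\partial_{ij}$, with summation over repeated indices. Let $L^*$ be the formal adjoint of $L$, and let $p_t$ be the density of $Q_t$. Until the last step we take $a,b$ smooth with all derivatives bounded. The constants will depend only on $d$ and the bounds in (E1).

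Let $\gamma_t$ be the density of $\mathcal N(0,\Lambda tI)$. Like $C$, the constant $\Lambda$ may increase from line to line, which absorbs powers of $|v|/\sqrt t$ into $\gamma_t(v)$. We use $\gamma_s*\gamma_t=\gamma_{s+t}$, and $\gamma_s\le C\gamma_t$ for $t/2\le s\le t$. For $0<t\le1$,

$$|\nabla_x^jp_t(x,y)|\le Ct^{-j/2}\gamma_t(x-y)\quad(j\le3),\qquad
|\partial_t^ip_t(x,y)|\le Ct^{-i}\gamma_t(x-y)\quad(i\le2). \tag{6.1}$$

Moreover, in the Hölder norm on a unit ball,

$$\|p_1(x,\cdot)\|_{C^{1,1/2}(\{|\cdot-y|\le1\})}\le Ce^{-|x-y|}. \tag{6.2}$$

For $j\le2$ and $i\le1$, (6.1) is [14, Chapter IV, (13.1)]. The case $i=2$ follows by differentiating $Q_{s+t}=Q_sQ_t$ in $s$ and in $t$. The case $j=3$ follows from $j=0$ and the interior Schauder estimate for $C^{1,1/2}$ coefficients [13, §8.12], rescaled to a cylinder of radius $\sqrt t/2$.

For (6.2), note that $p_t(x,\cdot)$ solves $\partial_tp=L^*p$. In nondivergence form this equation has Lipschitz leading coefficients and bounded lower-order coefficients. The interior Sobolev estimate with a large exponent [15, Theorem 7.22] and the embedding [14, Chapter II, Lemma 3.3] bound the left side of (6.2) by $C\sup p_t(x,z)$, taken over $\frac12\le t\le1$ and $|z-y|\le2$.

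**6-2) The local error.** Put $\tau=1/m$, and let $\nu_s(z,\cdot)$ be the density of $\mathcal N(sa(z),sA(z))$. Differentiating its explicit formula gives, for $s\le 1$,

$$\nu_s+\sqrt s\,|\nabla_v\nu_s|+|\nabla_z\nu_s|+|\nabla_z^2\nu_s|\le C\gamma_s(v). \tag{6.3}$$

One Euler step is the operator $Sf(z)=\int\nu_\tau(z,v)f(z+v)\,dv$. Identifying kernels with their densities, set

$$R_k=SQ_{(k-1)\tau}-Q_{k\tau},\qquad 1\le k\le m.$$

In the next two lemmas $y$ is fixed and $u_t=p_t(\cdot,y)$, so that $\partial_tu_t=Lu_t$.

**Lemma 6.1** *We have $|R_k(z,y)|\le C\tau^{1/2}k^{-3/2}\gamma_{k\tau}(z-y)$.*

**Proof.** Write $Lu=\theta\cdot\mathcal Du$, with $\theta=(a,A/2)$ and $\mathcal Du=(\nabla u,\nabla^2u)$. Differentiating $s\mapsto\int\nu_s(z,v)u_{k\tau-s}(z+v)\,dv$ gives $R_k(z,y)=\int_0^\tau I_s\,ds$, where

$$I_s=\int\nu_s(z,v)\big(\theta(z)-\theta(z+v)\big)\cdot\mathcal Du_{k\tau-s}(z+v)\,dv .$$

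Let $k\ge2$ and $t=k\tau-s\ge k\tau/2$. Since $\theta$ has two bounded derivatives, $\int\nu_s(z,v)(\theta(z)-\theta(z+v))\,dv=O(s)$. Splitting $\mathcal Du_t(z+v)$ into $\mathcal Du_t(z)$ and its increment, we get

$$|I_s|\le Cs\,|\mathcal Du_t(z)|+Cs\int_0^1\!\!\int\gamma_s(v)\,|\nabla\mathcal Du_t(z+cv)|\,dv\,dc .$$

By (6.1) and Gaussian convolution, this is at most $C\tau(k\tau)^{-3/2}\gamma_{k\tau}(z-y)$.

For $k=1$, integrate the second-order part of $I_s$ by parts once. By (6.3), the $v$-gradient of $\nu_s(z,v)(A(z)-A(z+v))$ is at most $C\gamma_s(v)$. Hence $|I_s|\le C(\tau-s)^{-1/2}\gamma_\tau(z-y)$.

In both cases, integrating over $s$ gives the claim. $\square$

**Lemma 6.2** *If $\ell$ is affine with $|\ell(y)|+|\nabla\ell|\le1$, then for all $J\le m$,*

$$\Big|\sum_{k=1}^J\int\ell(z)R_k(z,y)\,dz\Big|\le C\tau .$$

**Proof.** Write $\langle F,u\rangle=\int Fu\,dz$. Call $F$ *moderate* if $|F(z)|\le C(1+|z-y|)$. For such $F$, (6.1) gives

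$$\langle F,\nabla^ju_t\rangle=O(t^{-j/2})\quad(j\le3),\qquad \langle F,\partial_t^2u_t\rangle=O(t^{-2}).$$

An extra factor $O(|z-y|)$ in the integrand improves these bounds by $t^{1/2}$. Note that $L^*\ell$ is moderate. Put $\Phi(z,v)=\ell(z)\nu_\tau(z,v)$, so that $|\nabla_z^2\Phi|\le C(1+|z-y|)\gamma_\tau(v)$ by (6.3).

1) The term $k=1$ is $O(\tau)$, because it is the difference of

$$\int\Phi(y-v,v)\,dv=\ell(y)-\tau\,\mathrm{div}(\ell a)(y)+O(\tau)
\quad\text{and}\quad
\langle\ell,u_\tau\rangle=\ell(y)+\int_0^\tau\langle L^*\ell,u_s\rangle\,ds .$$

The first equality is Taylor's formula in the first argument of $\Phi$.

2) Let $k\ge2$ and $t=(k-1)\tau$, so that $R_k(\cdot,y)=Su_t-u_{t+\tau}$. Write $\approx$ for equality up to

$$O\big(\tau^2t^{-1/2}+\tau^{5/2}t^{-3/2}\big).$$

These errors sum over $k$ to $O(\tau)$. Since $t\ge\tau$, they include $O(\tau^3t^{-2})$.

In $\langle\ell,Su_t\rangle=\iint\Phi(z,v)u_t(z+v)\,dz\,dv$, expand $u_t(z+v)$ to order four in $v$. After two integrations by parts in $z$, the remainder is

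$$\int_0^1\frac{(1-c)^4}{24}\iint(v\cdot\nabla_z)^2\Phi(z,v)\,(v\cdot\nabla)^3u_t(z+cv)\,dz\,dv\,dc=O(\tau^{5/2}t^{-3/2}).$$

By the formulas for Gaussian moments, the integral of the Taylor polynomial against $\nu_\tau(z,v)\,dv$ is

$$u_t+\tau Lu_t+\tfrac{\tau^2}8A_{ij}A_{i'j'}\partial_{iji'j'}u_t+\tau^2Mu_t+\tau^3M'u_t .$$

Here $M$ contains derivatives of orders two and three, and $M'$ those of order four. Their coefficients are polynomials in $\tau,a,A$. Two integrations by parts give $\langle\ell,Mu_t\rangle=O(t^{-1/2})$ and $\langle\ell,M'u_t\rangle=O(t^{-1})$, so these terms can be dropped.

On the other hand, the derivative of $t\mapsto\langle\ell,u_t\rangle$ is $\langle L^*\ell,u_t\rangle$. Taylor's formula in time gives

$$\langle\ell,u_{t+\tau}\rangle\approx\langle\ell,u_t+\tau Lu_t\rangle+\tfrac{\tau^2}2\langle L^*\ell,Lu_t\rangle .$$

Subtracting,

$$\langle\ell,R_k(\cdot,y)\rangle\approx\tfrac{\tau^2}8\langle\ell A_{ij}A_{i'j'},\partial_{iji'j'}u_t\rangle-\tfrac{\tau^2}2\langle L^*\ell,Lu_t\rangle. \tag{6.4}$$

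3) Summing absolute values in (6.4) would lose a factor $\log m$. We show instead that the right side telescopes. Put $B=A-A(y)$, which is $O(|z-y|)$, and define the moderate functions

$$\psi=\partial_{ij}\big(\ell\,(A+B)_{ij}\big),\qquad \chi_{i'j'}=\partial_{ij}\big(\ell B_{ij}B_{i'j'}\big).$$

Fourth derivatives are symmetric, so in (6.4) we may replace $A_{ij}A_{i'j'}$ by $(A+B)_{ij}A_{i'j'}(y)+B_{ij}B_{i'j'}$. Integrating by parts twice,

$$\langle\ell A_{ij}A_{i'j'},\partial_{iji'j'}u_t\rangle=\langle\psi,A_{ij}(y)\partial_{ij}u_t\rangle+\langle\chi_{ij},\partial_{ij}u_t\rangle .$$

Since $A_{ij}(y)\partial_{ij}=2L-2a\cdot\nabla-B_{ij}\partial_{ij}$, the first term is $2\langle\psi,Lu_t\rangle+O(t^{-1/2})$.

Every term of $\chi$ either contains an undifferentiated $B$ or has the form $\ell\,\partial B\,\partial B$. So $|\chi(z)-\chi(y)|$ is at most $|z-y|$ times a moderate function. As $\int\partial_{ij}u_t\,dz=0$, the second term is $O(t^{-1/2})$.

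With $F=\psi/4-L^*\ell/2$, which does not depend on $k$, (6.4) becomes

$$\langle\ell,R_k(\cdot,y)\rangle\approx\tau^2\langle F,\partial_tu_t\rangle\approx\tau\langle F,u_{k\tau}-u_{(k-1)\tau}\rangle .$$

The last expression sums over $2\le k\le J$ to $\tau\langle F,u_{J\tau}-u_\tau\rangle=O(\tau)$. $\square$

**6-3) Proof of Proposition 2.1.** The first half of (2.2) is contained in (6.2). We prove the second.

1) Telescoping gives $S^i=Q_{i\tau}+\sum_{k=1}^iS^{i-k}R_k$. Iterating this identity,

$$S^m-Q_1=\sum_{j=1}^mT_j,\qquad T_j=\sum_{k_1+\dots+k_j\le m}Q_{1-(k_1+\dots+k_j)\tau}R_{k_1}\cdots R_{k_j}.$$

Fix one $\Lambda$ for which both (6.1) and Lemma 6.1 hold. Since $\sum k^{-3/2}<\infty$, convolution gives

$$|T_j(x,y)|\le C(C_1\sqrt\tau)^j\gamma_1(x-y)$$

for a constant $C_1$. Moreover $\sum_{j=2}^m(C_1\sqrt\tau)^j\le C\tau$, because either $C_1\sqrt\tau\le\frac12$ or $m\le4C_1^2$. So the terms $j\ge2$ satisfy the required bound.

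2) In $T_1=\sum_kQ_{1-k\tau}R_k$, each term with $k>m/2$ is at most $C\tau^2\gamma_1(x-y)$ by Lemma 6.1. For the other terms, let $\ell$ be the affine function tangent to $p_1(x,\cdot)$ at $y$. By (6.1) and (6.2), for $t\le\frac12$ and all $z$,

$$|p_{1-t}(x,z)-\ell(z)|\le Ce^{-|x-y|}e^{|z-y|}\big(t+|z-y|^{3/2}\big).$$

By Lemma 6.1, replacing $p_{1-k\tau}(x,\cdot)$ by $\ell$ for all $k\le m/2$ changes $T_1(x,y)$ by at most

$$Ce^{-|x-y|}\sum_{k\le m}\tau^{1/2}k^{-3/2}(k\tau)^{3/4}\le C\tau e^{-|x-y|}.$$

Since $|\ell(y)|+|\nabla\ell|\le Ce^{-|x-y|}$, Lemma 6.2 bounds the remaining sum by $C\tau e^{-|x-y|}$. This proves (2.2) for smooth coefficients.

3) Under (E1) alone, mollify $a$ and $b$. The mollified coefficients converge uniformly and eventually satisfy (E1) with uniform bounds. So the laws of $X_1^x$ and $\bar X_m$ converge weakly. By (6.2) and Ascoli's theorem, the densities $p_1(x,\cdot)$ converge locally in $C^1$, which preserves the first half of (2.2).

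The second half passes to the limit as an inequality between measures. It then holds pointwise, because $p^{(m)}(x,\cdot)$ is a mixture of uniformly nondegenerate Gaussian densities and is therefore continuous. $\square$

## 7 Comments

**7-1)** In [6], (E1) asks for bounded derivatives of all orders up to two. We have included order zero. The bound (2.2) of [6] requires this, and so does the theorem itself.

To see this, take $d=N=1$, $a(x)=-x$, $b=1$, a function $g$ that does not depend on $x$, and $X_0=x$. Then $\pi_1$ is Gaussian with mean $e^{-1}x$, while the particles are Gaussian with mean $(1-1/m)^mx$. Both variances are at most $1$. Let $f$ be the indicator of a half-line ending midway between the two means. For every fixed $n$, the mean error tends to $1$ as $x\to\infty$. So no bound $C/\sqrt n$ with $C$ independent of $\mu$ can hold.

**7-2)** The further conclusions of [6] follow in the same way as there. Integrating the tail in (2.4) bounds every $L^p$ norm of the error at the rate $1/\lambda$. The tail in (1.2) is summable in $r$, so $\hat\Pi_N^rf\to\pi_Nf$ almost surely.
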